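\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\def\dist{{\rm dist}}
\def\vmax{v^{\max}}
\def\E{\mathsf{E}}
\def\Var{\mathsf{Var}}
\def\F{\mathcal{F}}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}

\title{Distributed Bargaining with I.I.D.\ Rounds and Lazy Symmetric Weights:
The Limit in the Robust Core Is Nearly Decided after Polynomially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bargaining protocol of Bauso and Nedi\'c, the players' proposals converge
to a random allocation in the core of a robust coalitional game, provided that
this core is nonempty. The convergence can take exponentially many rounds in the
number of players. We show that chance stops mattering much earlier. We assume
that periods of a fixed number of rounds are independent and identically
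distributed, and that the weight matrices are symmetric and positive
semidefinite. Then, for every $\beta<1/2$, the expected variance of a player's
final payoff given the first $k$ periods is at most $cK^cD^2k^{-\beta}$. Here $D$
is the initial distance to the core, $c$ depends only on $\beta$ and the period
length, and $K$ is determined by the period length, the mean spectral gap of the
network and the probability that the robust game is realized. The bound involves
no condition number. It also holds for uniformly random projections onto any $K$
closed convex sets with a common point in a Euclidean space of any dimension.
Along the way, we obtain an $O(\log^2k/k)$ bound on the mean squared residual of
the last iterate. Finally, under the same assumptions and for games given by
lists of coalitions, we show that the limit allocation can be predicted and
sampled, with root mean square error $\epsilon D$, in time polynomial in the
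input length, $K$ and $1/\epsilon$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A coalitional game with transferable utilities (TU) assigns a value to each
coalition of players. Its core consists of the divisions of the total value that
no coalition can improve upon. Bauso and Nedi\'c~\cite{BN} proposed a
decentralized way of reaching the core when the values are random and the players
see only their current neighbors. In each round, a player averages the proposals
he observes and projects the average onto the set of allocations acceptable to
his own coalitions. When the values have upper bounds that are attained
simultaneously infinitely often, they proved that the proposals converge to a
random point in the core of the \emph{robust game} formed by these bounds.

A core usually contains many allocations, and the players care about which one is
chosen. The convergence theorem does not say how this choice depends on the
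random events, when it is made, or whether its distribution can be computed.
Convergence rates give only weak answers, since they depend on an error-bound
constant of the core that can be exponentially large. During the resulting long
transient, every round brings new random values and new random meetings. Their
effects could conceivably accumulate like the steps of a random walk.

In this paper, we prove that they do not. We consider the robust game with
independent and identically distributed (i.i.d.) periods of $Q$ rounds and with
symmetric positive semidefinite weights. This covers randomized gossip and the
robust game simulated in~\cite{BN}. The randomness enters our bounds through one
number, $K=Q/\min\{p,\lambda\}$, where $p$ is the probability that a period
contains the robust game and $\lambda$ is the mean spectral gap of a period. Let
$D$ be the initial distance to the core. For fixed $Q$, we establish three
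results.
\begin{itemize}
\item After $k$ periods, the mean squared disagreement and infeasibility of the
current proposals are $O(KD^2\log^2k/k)$ (Theorem~\ref{thm:last}).
\item The first $(K/\epsilon)^{O(1)}$ periods determine each player's final
payoff up to a root mean square error $\epsilon D$, however far the proposals
still are from their limit (Theorem~\ref{thm:main}). This is the main result.
\item For games given by lists of coalitions, the limit can be predicted from
polynomially many periods, and its law can be sampled, to accuracy $\epsilon D$
in time polynomial in the input length, $K$ and $1/\epsilon$
(Theorem~\ref{thm:alg}).
\end{itemize}
The degrees of these polynomials are large and depend on $Q$. The first two
results are proved for random products of projections onto arbitrary closed
convex sets with a common point.

The key observation is that the process is insensitive to \emph{adversarial}
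changes of its random input. Replacing one period adds only a squared residual to
the \emph{squared} distance between two runs. By concentration of measure, about
$\sqrt k$ replacements suffice to move between any two likely events on $k$
periods. So the variance produced by $k$ periods should grow like $\sqrt k$
rather than like $k$. The main difficulty is to exclude rare late periods with a
large residual, which we do by an induction on time scales.

The protocol is an instance of projected consensus~\cite{NOP}. Nedi\'c and
Liu~\cite{NL} analyze that method and point out that, unlike in the unconstrained
case, they cannot characterize its limit. Raja and Grammatico~\cite{RG} extend
the convergence theorem of~\cite{BN} to more general operators. Linear rates for
random projections~\cite{LL,N10} rest on error-bound constants, and the variance
of a random limit has been estimated for linear averaging~\cite{FH}. We know of
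no earlier bound on the conditional variance of the limit of a random projection
method that decays in time uniformly over the sets. For the last iterate of
random projections, the best earlier dimension-free rates that we know of are
$O(k^{-1/2})$~\cite{ASSK} and, for linear systems, $O(k^{-3/4})$~\cite{DD}.

We borrow several ideas. The coupling in Lemma~\ref{lem:conc} is due to
Marton~\cite{M86,M96}, and the stability estimate there resembles Tanaka's
estimate for reflected processes~\cite{T79}. Comparing an iterate with an earlier
one is standard in last-iterate analysis~\cite{SZ}. The deterministic part of
Section~\ref{sec:alg} uses resolvent approximations~\cite{CL,MO}, the ellipsoid
method for fixed points~\cite{HKS}, and a step bound whose linear prototype is
the Ritt property of products of projections~\cite{BS}.

Section~\ref{sec:model} presents the model, two examples and the basic
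inequalities. Section~\ref{sec:last} bounds the residual of the last proposals,
and Section~\ref{sec:var} bounds the variance of the limit.
Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:concl} concludes.

\medskip\noindent
{\bf Notation}. We write $P_X$ for the projection on a closed convex set $X$,
$\dist(x,X)$ for the distance to it, and ${\bf 1}$ for the all-ones vector. The
letter $c$ denotes positive constants that may change from line to line. They
depend only on the period length and on the exponents ($\beta$, $\gamma$) under
consideration.

\section{Robust Game and Random Limit Allocation}\label{sec:model}

\subsection{Problem Formulation and Bargaining Process}\label{sec:problem}
Let $N=\{1,\ldots,n\}$ be the set of players. For a characteristic function $v$,
the bounding set of player $i$ is
\[X_i(v)=\Big\{x\in\R^n\ \Big|\ \sum_{j\in N}x_j=v_N,\ \sum_{j\in S}x_j\ge v_S
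\hbox{ for all $S\subset N$ with $i\in S$}\Big\},\]
and the core is $C(v)=\cap_iX_i(v)$. Given random functions $v(t)$, random weight
matrices $A(t)$ and deterministic initial proposals $x^i(0)\in\R^n$, the protocol
of~\cite{BN} is
\begin{equation}\label{eq:protocol}
x^i(t+1)=P_{X_i(v(t))}\Big[\sum_{j=1}^na_{ij}(t)x^j(t)\Big],\qquad i\in N.
\end{equation}

\begin{assumption}\label{as:game}
There is $\vmax$ with $C(\vmax)\ne\emptyset$ such that $v_N(t)=\vmax_N$ and
$v_S(t)\le\vmax_S$ for all $S$ and $t$.
\end{assumption}

\begin{assumption}\label{as:weights}
Each $A(t)$ is stochastic, symmetric and positive semidefinite.
\end{assumption}

A symmetric stochastic matrix is positive semidefinite whenever it is lazy, that
is, its diagonal entries are at least $1/2$. Pairwise averaging is an example.

\begin{assumption}\label{as:iid}
For some $Q\ge1$, the periods $\omega_k=(A(t),v(t))_{kQ\le t<(k+1)Q}$ are i.i.d.
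With probability $p>0$, a period contains a round with $v(t)=\vmax$. The second
smallest eigenvalue $\lambda$ of $\E\sum_{t<Q}(I-A(t))$ is positive.
\end{assumption}

We set $K=Q/\min\{p,\lambda\}$. We give profiles $x=(x^1,\ldots,x^n)$ the
Euclidean norm $\|x\|^2=\frac1n\sum_i\|x^i\|^2$. With $\bar x=\frac1n\sum_ix^i$,
the disagreement and infeasibility of a profile are measured by
\[\sigma(x)^2=\frac1n\sum_{i=1}^n\Big(\|x^i-\bar x\|^2+\dist^2(x^i,X_i(\vmax))\Big).\]
We let $D^2=\min_{z\in C(\vmax)}\frac1n\sum_i\|x^i(0)-z\|^2$, and we denote the
common limit of the proposals by $\tilde x$.

\subsection{Motivations}\label{sec:examples}

\subsubsection{A random outcome}
Let $n=2$, $v_N=1$, $v_{\{2\}}=0$, $x^1(0)=(0,1)$ and $x^2(0)=(1,0)$. In each
round, two independent events have probability $p\le1/2$: the players average
their proposals (otherwise $A(t)=I$), and $v_{\{1\}}(t)=1/2$ (otherwise
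$v_{\{1\}}(t)=0$). Nothing moves before the first round in which an event occurs.
If the players average in that round, then $\tilde x=(1/2,1/2)$. Otherwise
$\tilde x=(3/4,1/4)$. The outcome stays undecided for about $K=1/p$ rounds, so a
dependence on $K$ is unavoidable.

\subsubsection{An exponentially long negotiation}
Let $n=4(L+1)$, with two red and two blue players on each level $j=0,\ldots,L$.
Set $\vmax_N=n$. A red and a blue player on the same level have value $2$. A red
player on level $j$ with both blue players on level $j+1$ has value $3$. One red
player $i$ on level $L$ has individual value $1+2^{-L}$. All other values are
$0$.

In a core allocation, the pair constraints force payoffs $1+u_j$ for the red
players and $1-u_j$ for the blue players on level $j$. The other constraints give
$u_j\ge2u_{j+1}$ and $u_L\ge2^{-L}$, so $u_0\ge1$. The choice $u_j=2^{-j}$ is
feasible.

Let everyone start from ${\bf 1}$, so that $D\ge1$. Only player $i$ objects, and
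adding $2^{-L}(ne_i-{\bf 1})$ satisfies him, where $e_i$ is the $i$th unit
vector. Thus $\sigma^2\le n4^{-L}$ initially. By \eqref{eq:local}
and~\eqref{eq:embed} below, after $k$ periods the profile has moved by at most
$(kQn4^{-L})^{1/2}$. Halving the distance to the limit therefore takes
$2^{\Omega(n)}$ rounds, whatever the network.

\subsection{Preliminary Results}\label{sec:prelim}
We work in a Euclidean space of dimension $d$. A \emph{step} is a map $S$ with a
residual $\varphi$, of one of two kinds:
\begin{itemize}
\item $S=P_X$ and $\varphi=\dist(\cdot,X)$, for a nonempty closed convex set $X$;
\item $S$ is linear and symmetric with $0\preceq S\preceq I$, and
$\varphi(x)^2=\la x,x-Sx\ra$.
\end{itemize}
In both cases $\varphi$ is convex and 1-Lipschitz, and $g=I-S$ is the gradient of
$\varphi^2/2$. Hence
\begin{equation}\label{eq:step1}
\|g(x)\|\le\varphi(x),\qquad \la g(x),y-x\ra\le\varphi(x)(\varphi(y)-\varphi(x)).
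\end{equation}
Put $b^2=\la g(x)-g(y),x-y\ra$. Firm nonexpansiveness of $S$, and the second
relation in~\eqref{eq:step1} used in both orders, give
\begin{equation}\label{eq:step2}
\|g(x)-g(y)\|\le b,\quad |\varphi(x)-\varphi(y)|\le b,\quad
\|Sx-Sy\|^2\le\|x-y\|^2-b^2.
\end{equation}

A \emph{block} $\omega$ is a list of $q$ steps $(S_j,\varphi_j)$. We set
$T_\omega=S_q\cdots S_1$, $F_\omega=I-T_\omega$, and
\[\varphi_\omega(x)^2=\sum_j\varphi_j(x)^2,\qquad
\psi_\omega(x)^2=\sum_j\varphi_j(S_{j-1}\cdots S_1x)^2,\]
\[\Gamma_\omega(x,y)^2=\|x-y\|^2-\|T_\omega x-T_\omega y\|^2.\]
The function $\varphi_\omega$ is convex and $\sqrt q$-Lipschitz.

\begin{lemma}\label{lem:block}
For every block (subscripts omitted) and all $x,y$:
\begin{itemize}
\item[(a)] $\|Tx-y\|^2\le\|x-y\|^2-\psi(x)^2+2\psi(x)\varphi(y)
\le\|x-y\|^2+\varphi(y)^2$.
\item[(b)] $\varphi(x)/q\le\psi(x)\le2\varphi(x)$ and
$\|Fx\|\le\min\{\varphi(x),\sqrt q\,\psi(x)\}$.
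\item[(c)] $|\psi(x)-\psi(y)|\le\Gamma(x,y)$ and
$\|Fx-Fy\|\le\sqrt q\,\Gamma(x,y)$.
\item[(d)] $\la Fx,y-x\ra\le\min\{q\,\psi(x)\Gamma(x,y),\ 2\varphi(x)\varphi(y)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x_j=S_j\cdots S_1x$, define $y_j$ likewise, and let
$a_j=\varphi_j(x_{j-1})$. By~\eqref{eq:step1},
$\|x_j-y\|^2\le\|x_{j-1}-y\|^2-a_j^2+2a_j\varphi_j(y)$. Summing over $j$
gives~(a). Taking $y=x$ in~(a) gives $\psi(x)\le2\varphi(x)$ and
$\|Fx\|\le\varphi(x)$. Both $\|x_j-x\|$ and $\varphi_j(x)$ are at most
$\sum_{i\le j}a_i\le\sqrt q\,\psi(x)$, which completes~(b).

Let $b_j$ be the number $b$ in~\eqref{eq:step2} for $S_j$ and the points
$x_{j-1},y_{j-1}$. Then $\sum_jb_j^2\le\Gamma(x,y)^2$, and (c) follows. The
vector $y-x$ differs from $y_{j-1}-x_{j-1}$ by at most $\sum_{i<j}b_i$. So
\eqref{eq:step1} and \eqref{eq:step2} give
$\la g_j(x_{j-1}),y-x\ra\le a_j\sum_{i\le j}b_i$, and summing yields the first
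bound in~(d). The second follows from (a), (b) and
$2\la Fx,y-x\ra\le\|Tx-y\|^2-\|x-y\|^2$.
\end{proof}

A \emph{random block process} is a sequence $x_{k+1}=T_{\omega_k}x_k$, with $x_0$
deterministic and i.i.d.\ blocks $\omega_k$ of $q$ steps, such that
\[\rho(x)=\big(\E\,\varphi_\omega(x)^2\big)^{1/2}\]
has a nonempty zero set $Z$. The function $\rho$ is convex and
$\sqrt q$-Lipschitz. We call the process \emph{$K$-dominated}, where $K\ge1$, if
$\varphi_\omega(x)^2\le K\rho(x)^2$ for all $\omega$ and $x$. For instance,
projecting onto a uniformly chosen one of $K$ closed convex sets with a common
point is $K$-dominated, with $q=1$.

We write $D=\dist(x_0,Z)$, $\rho_k=\rho(x_k)$ and $\psi_k=\psi_{\omega_k}(x_k)$,
and we let $\F_k$ be generated by $\omega_0,\ldots,\omega_{k-1}$. By
Lemma~\ref{lem:block}(b),
\begin{equation}\label{eq:compare}
\rho_k^2\le q^2\,\E[\psi_k^2\mid\F_k].
\end{equation}
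Lemma~\ref{lem:block}(a) with $y=P_Zx_0$ gives, with probability~1,
\begin{equation}\label{eq:global}
\dist(x_k,Z)\le D,\qquad \sum_k\psi_k^2\le D^2,\qquad\hbox{and so}\quad
\sum_k\E\rho_k^2\le q^2D^2.
\end{equation}
With $y=x_0$ it gives
\begin{equation}\label{eq:local}
\|x_m-x_0\|^2\le\sum_{k<m}\varphi_{\omega_k}(x_0)^2,\qquad
\sum_{k<m}\psi_k^2\le4\sum_{k<m}\varphi_{\omega_k}(x_0)^2.
\end{equation}
In particular, a $K$-dominated process satisfies
\begin{equation}\label{eq:crude}
\max_{k\le m}\rho_k\le2\sqrt{qKm}\,\rho_0,\qquad
\sum_{k<m}\psi_k^2\le4Km\rho_0^2\qquad(m\ge1).
\end{equation}
For such a process, the distance to each point of $Z$ is nonincreasing, and
$\rho_k\to0$ by~\eqref{eq:global}. Hence $x_k$ converges with probability~1 to a
point $x_\infty\in Z$.

Under Assumptions~\ref{as:game}--\ref{as:iid}, a period
of~\eqref{eq:protocol} is a block of $q=2Q$ steps on the space of profiles, where
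$d=n^2$. Since $I-A(t)\preceq I-\frac1n{\bf 11}'$ and
$X_i(v(t))\supseteq X_i(\vmax)$, while $\rho^2\ge\min\{p,\lambda\}\sigma^2$, we
have
\begin{equation}\label{eq:embed}
\varphi_\omega(x)^2\le Q\sigma(x)^2\le K\rho(x)^2.
\end{equation}
Thus the profiles $x_k=(x^1(kQ),\ldots,x^n(kQ))$ form a $K$-dominated process.
The set $Z$ consists of the profiles $(z,\ldots,z)$ with $z\in C(\vmax)$, the two
definitions of $D$ agree, and $x_\infty=(\tilde x,\ldots,\tilde x)$.

\section{Residual of the Last Proposals}\label{sec:last}
The residuals $\rho_k$ need not decrease. The next lemma shows that, in mean
square, they grow at most logarithmically. Its proof compares the process with a
copy that has a head start.

\begin{lemma}\label{lem:shift}
Every random block process satisfies
\[(\E\psi_k^2)^{1/2}\le\big(4+\tfrac12\log_2(k+1)\big)\rho_0\qquad
\hbox{for all $k\ge0$}.\]
\end{lemma}

\begin{proof}
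Let $f(k)=(\E\psi_k^2)^{1/2}$ and fix $h\ge1$. Let $x_0'$ have the law of $x_h$
and be independent of the blocks. Run the process from $x_0'$ with the same
blocks, so that $\psi_k'$ has the law of $\psi_{k+h}$. By the triangle inequality
in $L^2$, Lemma~\ref{lem:block}(c) and~\eqref{eq:local},
\begin{equation}\label{eq:shift}
\sum_{k\ge0}\big(f(k+h)-f(k)\big)^2\le\E\sum_{k\ge0}(\psi_k'-\psi_k)^2
\le\E\|x_0'-x_0\|^2\le h\rho_0^2.
\end{equation}
Now fix $k$ and let $f_j=2^{-j}\sum_{0\le u<2^j}f(k+u)$. By the Cauchy--Schwarz
inequality and~\eqref{eq:shift} with $h=2^j$,
\[|f_{j+1}-f_j|\le2^{-j-1}\sum_{0\le u<2^j}|f(k+u+2^j)-f(k+u)|\le\rho_0/2.\]
For $J=\lceil\log_2(k+1)\rceil$, relation~\eqref{eq:local} gives
$f_J^2\le2^{-J}\cdot4(k+2^J)\rho_0^2\le8\rho_0^2$. Hence
$f(k)=f_0\le(\sqrt8+J/2)\rho_0$.
\end{proof}

By the Markov property and~\eqref{eq:compare}, the lemma implies
\begin{equation}\label{eq:slow}
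\E\rho_k^2\le q^2\big(4+\tfrac12\log_2(k-s+1)\big)^2\,\E\rho_s^2
\qquad\hbox{for $s\le k$}.
\end{equation}

\begin{theorem}\label{thm:last}
Every random block process satisfies
\[\E\rho_k^2\le\frac{q^4\big(4+\frac12\log_2(k+1)\big)^2D^2}{k+1}.\]
In particular, under Assumptions~\ref{as:game}--\ref{as:iid}, the bargaining
protocol satisfies $\E\,\sigma(x_k)^2\le cKD^2\log^2(k+2)/(k+1)$.
\end{theorem}

\begin{proof}
Average~\eqref{eq:slow} over $s=0,\ldots,k$ and use~\eqref{eq:global}. The second
statement follows from~\eqref{eq:embed}.
\end{proof}

\section{Variance of the Limit Allocation}\label{sec:var}
Throughout this section, the process is $K$-dominated. We first bound variances
by fourth moments of the residuals, and then estimate these moments.

\subsection{Concentration}

\begin{lemma}\label{lem:conc}
Let $m\ge1$ and $\Psi=\E\sum_{k<m}\rho_k^4$. Let $G$ be a real 1-Lipschitz
function of the vector $(x_m,\psi_0,\ldots,\psi_{m-1})$, with median $\mu$.
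\begin{itemize}
\item[(a)] If $s>0$ and $P={\rm Prob}\{G\ge\mu+s\}>0$, then
$Ps^4\le cK^2\Psi\log(2/P)$.
\item[(b)] $\Var\,G\le cK\sqrt\Psi$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider two runs from $x_0$, with arbitrary blocks $\omega_k$ and $\omega_k'$.
If $\omega_k=\omega_k'$, Lemma~\ref{lem:block}(c) gives
\[\|x_{k+1}-x_{k+1}'\|^2+(\psi_k-\psi_k')^2\le\|x_k-x_k'\|^2.\]
Otherwise, two applications of Lemma~\ref{lem:block}(a) give
\[\|x_{k+1}-x_{k+1}'\|^2\le\|x_k-x_k'\|^2+\varphi_{\omega_k}(x_k')^2
+\varphi_{\omega_k'}(x_{k+1})^2.\]
By Lemma~\ref{lem:block}(b), we have
$\varphi_{\omega_k'}(x_{k+1})\le(1+\sqrt q)\sqrt K\rho_k$ and
$(\psi_k-\psi_k')^2\le4K(\rho_k^2+\rho_k'^2)$. Summing over $k$, we obtain
\begin{equation}\label{eq:edit}
(G-G')^2\le cK\sum_{k<m:\ \omega_k\ne\omega_k'}(\rho_k^2+\rho_k'^2).
\end{equation}

Now let $(\omega_k)_{k<m}$ have the product law conditioned on $\{G\ge\mu+s\}$,
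and let $(\omega_k')_{k<m}$ have the product law conditioned on $\{G\le\mu\}$. We
generate the two sequences together. Given their pasts, we couple $\omega_k$ and
$\omega_k'$ so that they differ with probability $\pi_k$, the total variation
distance between their conditional laws.

Let $H_k$ and $H_k'$ be the relative entropies of these conditional laws with
respect to the law of one block. Pinsker's inequality and the triangle inequality
give $\pi_k^2\le H_k+H_k'$. By the chain rule for relative entropy,
$\E\sum_kH_k=\log(1/P)$ and $\E\sum_kH_k'\le\log2$. Under the coupling we also
have $\E\sum_k\rho_k^4\le\Psi/P$, $\E\sum_k\rho_k'^4\le2\Psi$, and $G-G'\ge s$.
Taking expectations in~\eqref{eq:edit} and using the Cauchy--Schwarz inequality,
we get
\[s^2\le cK\,\E\sum_{k<m}\pi_k(\rho_k^2+\rho_k'^2)
\le cK\sqrt{\log(2/P)}\,\sqrt{\Psi/P}.\]
This proves~(a). Since $\log(2/P)\le cP^{-1/3}$, part~(a) gives
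$P\le c(K^2\Psi)^{3/4}s^{-3}$. The same bound holds for $-G$. Integrating the two
tails gives $\E(G-\mu)^2\le cK\sqrt\Psi$.
\end{proof}

\subsection{Fourth Moments of the Residuals}
If $\rho_0=0$, the process does not move. We may thus assume that $\rho$ is not
identically zero, and define
\[\Phi(m)=\sup_{x_0:\ \rho_0>0}\ \rho_0^{-4}\,\E\sum_{k<m}\rho_k^4.\]
This function is nondecreasing and at least~1. By
\eqref{eq:compare}, \eqref{eq:local} and~\eqref{eq:crude}, it is at most $cKm^2$.
With that bound, Lemma~\ref{lem:conc} would still allow the variance to grow
linearly in $m$. Our aim is to lower the exponent from 2 to almost~1. The first
small gain comes from the convexity of $\rho$.

\begin{lemma}\label{lem:seed}
There is $\delta\in(0,1)$, depending only on $q$, such that
$\Phi(m)\le cKm^{2-\delta}$ for all $m\ge1$.
\end{lemma}

\begin{proof}
Let $\mathcal E=\E\sum_{k<m}\rho_k^2\le4q^2m\rho_0^2$. Set
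$a=2\sqrt K\,m^{1/4}\rho_0$ and $b=a^2/(4q)$. For $u\in\R$, let
$w(u)=\min\{1,\max\{u,0\}/b\}$ and $h(u)=\int_0^uw$.

Fix $r\ge\rho_0$. Let $y_k$ be the projection of $x_k$ on the convex set
$\{\rho\le r\}$, and let $u_k=\|x_k-y_k\|^2$, so that $u_0=0$. By
Lemma~\ref{lem:block}(a) and~(b),
\[u_{k+1}\le u_k-B+U,\qquad B=\frac{\varphi_{\omega_k}(x_k)^2}{2q^2},\qquad
U=2\varphi_{\omega_k}(y_k)^2.\]
The Lipschitz property gives $\varphi_{\omega_k}(x_k)^2\le U+2qu_k$, whence
$\min\{B,u_k\}\ge B-U$. The function $w$ is nondecreasing, $1/b$-Lipschitz, and
concave on $[0,\infty)$ with $w(0)=0$. Therefore
\begin{align*}
h(u_{k+1})&\le h(u_k-B)+w(u_k)U+U^2/(2b)\\
&\le h(u_k)-\tfrac12w(u_k)(B-U)+w(u_k)U+U^2/(2b).
\end{align*}
We have $U\le2Kr^2$ and $\E[U\mid\F_k]\le2\min\{r^2,\rho_k^2\}$. We take
expectations, sum over $k<m$, and use $h\ge0$. With
$H(r)=\E\sum_{k<m}w(u_k)\rho_k^2$, this gives
\begin{equation}\label{eq:H}
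H(r)\le12q^2\,\E\sum_{k<m}w(u_k)r^2+8q^2Kr^2\mathcal E/b.
\end{equation}

Let $M^2=24q^2$, and let $H'$ be the part of $H(r)$ coming from the terms with
$\rho_k>Mr$. Since $w(u_k)>0$ only when $\rho_k>r$, the expectation
in~\eqref{eq:H} is at most $H(r)-H'+H'/M^2$. Moreover $H(Mr)\le H'$, because
$u_k$ does not increase with $r$. Rearranging~\eqref{eq:H}, we obtain
\[H(Mr)\le\theta H(r)+Kr^2\mathcal E/b,\qquad \theta=\frac{M^2-2}{M^2-1}.\]
Starting from $H(\rho_0)\le\mathcal E$, we conclude that $r=M^j\rho_0$ satisfies
$H(r)\le(\theta^j+Kr^2/b)\mathcal E$.

Take the largest $j$ with $M^j\le m^{1/8}$. Then $Kr^2/b\le qm^{-1/4}$, so
$H(r)\le cm^{-\delta}\mathcal E$ for some $\delta\in(0,1/4]$ depending only on
$q$. Since $r\le a/2$, the relation $\rho_k>a$ implies $u_k\ge b$, and hence
$w(u_k)=1$. Using~\eqref{eq:crude}, we get
\[\E\sum_{k<m}\rho_k^4\le a^2\mathcal E+4qKm\rho_0^2\,H(r)
\le cKm^{2-\delta}\rho_0^4.\qedhere\]
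\end{proof}

To pass from one time scale to the next, we restart the process at a moment when
its residual is small.

\begin{lemma}\label{lem:window}
Let $W$ and $W^+$ be consecutive intervals of $w$ periods each. Suppose that
$\rho_k\le B$ for $k\in W$, where $B$ is a constant. Let $0<b\le B$ and
$J=1+\lceil\log_2(B/b)\rceil$. Then
\[\E\sum_{k\in W^+}\rho_k^4\le c\,\Phi(2w)
\Big(b^4+\frac{J^3}{w^2}\,\E\Big(\sum_{k\in W}\psi_k^2\Big)^2\Big).\]
\end{lemma}

\begin{proof}
Let $Y=\sum_{k\in W}\E[\psi_k^2\mid\F_k]$, and let $Y_k$ be the partial sum up to
and including $k$. As $Y_k$ is $\F_k$-measurable, we have
$\E Y^2\le2\E\sum_{k\in W}Y_k\psi_k^2\le2\E[Y\sum_{k\in W}\psi_k^2]$. Thus
$\E Y^2\le4\E(\sum_{k\in W}\psi_k^2)^2$. Also,
$\sum_{k\in W}\rho_k^2\le q^2Y$ by~\eqref{eq:compare}. By the strong Markov
property, it suffices to find a stopping time $\tau\in W$ with
\[\E\rho_\tau^4\le b^4+cJ^3\,\E Y^2/w^2.\]

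If $w<J$, the first element of $W$ will do. Otherwise, cut $W$ into consecutive
intervals $W_0,\ldots,W_{J-1}$ of length at least $w/(2J)$. Let $\tau$ be the
first $k$ such that $\rho_k\le2^jb$, where $j$ is the index with $k\in W_j$. It
exists because $2^{J-1}b\ge B$. If $\tau\in W_j$ with $j\ge1$, then
$q^2Y\ge4^{j-1}b^2w/(2J)$. This event has probability at most
$cJ^2\,\E Y^2/(16^jb^4w^2)$. Multiplying by $16^jb^4$ and summing over $j$ gives
the claim.
\end{proof}

\begin{lemma}\label{lem:fourth}
For every $\gamma>0$, we have $\Phi(m)\le cK^cm^{1+\gamma}$ for all $m\ge1$.
\end{lemma}

\begin{proof}
Let $1\le w\le m$ and $L=\log(2Km)$. For an interval $W\subseteq[0,m)$ of $w$
periods, let $G=(\sum_{k\in W}\psi_k^2)^{1/2}$. By Lemma~\ref{lem:shift}, its
median satisfies $\mu^2\le2\E G^2\le cwL^2\rho_0^2$. By Lemma~\ref{lem:conc}(a),
\[{\rm Prob}\{G\ge\mu+s\}\le(Km)^{-2}+cK^2L\,\Phi(m)\rho_0^4\,s^{-4}.\]
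We have $G\le2\sqrt{Km}\,\rho_0$ by~\eqref{eq:crude}. Integrating the last bound
against $4s^3$ over $\rho_0\le s\le2\sqrt{Km}\,\rho_0$, we obtain
\[\E G^4\le cL^4\big(w^2+K^2\Phi(m)\big)\rho_0^4.\]
Cover $[0,m)$ by $\lceil m/w\rceil$ consecutive intervals of length $w$. The
first contributes at most $\Phi(w)\rho_0^4$ to $\E\sum_{k<m}\rho_k^4$. To each of
the others we apply Lemma~\ref{lem:window}, with $b=\rho_0$ and
$B=2\sqrt{qKm}\,\rho_0$. The result is
\begin{equation}\label{eq:recursion}
\Phi(m)\le cL^7\,\frac mw\,\Phi(2w)\Big(1+\frac{K^2\Phi(m)}{w^2}\Big).
\end{equation}

Fix $\theta$ with $1/(1+\delta)<\theta<1$. Suppose that
$\Phi(m)\le\Lambda m^{1+a}$ for all $m$, where $0<a\le1-\delta$ and
$\Lambda\ge1$. Put $w=\lceil m^\theta\rceil$. The coefficient of $\Phi(m)$ on the
right side of~\eqref{eq:recursion} is at most
\[cL^7K^2\Lambda\,mw^{a-2}\le cL^7K^2\Lambda\,m^{1-\theta(1+\delta)}.\]
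The last exponent is negative, so this coefficient is at most $1/2$ for
$m\ge m_0=(cK\Lambda)^c$. For such $m$, since $\Phi(m)$ is finite,
\eqref{eq:recursion} gives $\Phi(m)\le cL^7\Lambda m^{1+\theta a}$. For $m<m_0$,
we have $\Phi(m)\le\Lambda m_0m$. Hence the supposition holds again with
$a'=(1+\theta)a/2$ and $\Lambda'=(cK\Lambda)^c$, where $c$ now depends also
on~$a$.

By Lemma~\ref{lem:seed}, we can start from $a=1-\delta$ and $\Lambda=cK$. After a
number of repetitions that depends only on $q$ and $\gamma$, we reach
$a\le\gamma$.
\end{proof}

\subsection{Early Determination of the Outcome}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $0<\beta<1/2$. There is a constant $c=c(q,\beta)$ such that, for every
$K$-dominated random block process, every real 1-Lipschitz function $G$, and
every $k\ge1$,
\[\E\,\Var\big(G(x_\infty)\mid\F_k\big)\le cK^cD^2k^{-\beta}.\]
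In particular, under Assumptions~\ref{as:game}--\ref{as:iid}, the final payoff of
each player $j$ satisfies
\[\E\big(\tilde x_j-\E[\tilde x_j\mid\F_k]\big)^2\le cK^cD^2k^{-\beta},\]
where $c$ depends only on $Q$ and $\beta$.
\end{theorem}

\begin{proof}
We may assume $D>0$. Apply Lemma~\ref{lem:window} with $W=[0,w)$, $B=\sqrt qD$
and $b=D/\sqrt w$. By~\eqref{eq:global} and Lemma~\ref{lem:fourth} with
$\gamma<1-2\beta$,
\[\E\sum_{w\le s<2w}\rho_s^4\le c\,\Phi(2w)\,\frac{D^4\log^3(2w)}{w^2}
\le cK^cD^4w^{-2\beta}.\]
Summing over $w=k,2k,4k,\ldots$ gives
$\E\sum_{s\ge k}\rho_s^4\le cK^cD^4k^{-2\beta}$. Lemma~\ref{lem:conc}(b), applied
to the process started at $x_k$, shows that
\[\Var\big(G(x_{k+m})\mid\F_k\big)\le cK\,
\E\Big[\sum_{s\ge k}\rho_s^4\ \Big|\ \F_k\Big]^{1/2}.\]
Let $m\to\infty$ by bounded convergence, take expectations, and use Jensen's
inequality. For the bargaining protocol, take $G(x)=\frac1n\sum_ix^i_j$.
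\end{proof}

\section{Prediction and Sampling of the Limit}\label{sec:alg}
Theorem~\ref{thm:main} shows that an early profile nearly determines the outcome.
In this section we compute the outcome from that profile, without running the
exponentially many remaining rounds.

\subsection{Assumptions and Preliminaries}
We keep Assumptions~\ref{as:game}--\ref{as:iid} and specify the input.

\begin{assumption}\label{as:input}
Each characteristic function is a list of coalitions with nonnegative rational
values, and unlisted coalitions have value~$0$. The weights and the initial
proposals are rational. The algorithm receives $\vmax$, the initial proposals and
$K$ (or an upper bound used in its place), and it can draw independent sample
periods. The input length is the length of these data plus a given bound on the
length of a period.
\end{assumption}

Fix $\ell\ge1$. Let $\Omega$ be the concatenation of $\ell$ independent periods.
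It is a block of $\bar q=q\ell$ steps. Let $\bar\nu$ be its law, and define the
deterministic map $\bar Tx=\E\,T_\Omega x$. The protocol follows the iterates of
this map for all time.

\begin{lemma}\label{lem:mean}
For all $k\ge\ell$ and $j\ge0$,
\[\E\|x_{k+j\ell}-\bar T^jx_k\|^2\le cK^cd\,D^2\ell^{-1/5}.\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:conc}(b) to each coordinate in an orthonormal basis, and use
Lemma~\ref{lem:fourth} with $\gamma=1/2$. This gives
$\E\|T_\Omega x-\bar Tx\|^2\le cK^cd\,\ell^{3/4}\rho(x)^2$. The vector
$x_{k+(j+1)\ell}-\bar Tx_{k+j\ell}$ has conditional mean zero, and $\bar T$ is
nonexpansive. By induction on $j$, the left side in the lemma is at most
$cK^cd\,\ell^{3/4}\sum_{i\ge0}\E\rho_{k+i\ell}^2$. Average~\eqref{eq:slow} over
the $\ell$ times ending at $k+i\ell$, and use~\eqref{eq:global}. This bounds the
last sum by $cD^2\log^2(2\ell)/\ell$.
\end{proof}

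\begin{lemma}\label{lem:steps}
Let $U=\int T_\omega\,d\nu(\omega)$, where $\nu$ is a probability measure on
blocks of at most $\bar q$ steps whose residuals vanish on $Z$. Let
$\dist(y_0,Z)\le D$, $y_j=U^jy_0$ and $V_j=\|y_j-y_{j+1}\|$. Then
\[V_j\le16\bar qD/j\quad(j\ge1),\qquad \sum_{j\ge0}V_j^2\le34\bar qDV_0.\]
\end{lemma}

\begin{proof}
Let $a_j$ and $\Gamma_j$ be the $L^2(\nu)$ norms of $\psi_\omega(y_j)$ and
$\Gamma_\omega(y_j,y_{j+1})$. By convexity of the squared norm and
Lemma~\ref{lem:block}(a), we have $\sum_ja_j^2\le D^2$ and
$V_{j+1}^2\le V_j^2-\Gamma_j^2$. Write $\Delta_j=y_j-y_{j+1}$. By
Lemma~\ref{lem:block}(b)--(d),
\[V_{j+1}^2=\la\Delta_{j+1},\Delta_j\ra+\la\Delta_{j+1},\Delta_{j+1}-\Delta_j\ra
\le2\bar q\,a_{j+1}\Gamma_j.\]
Summing over $m\le j<2m$ gives $mV_{2m}^2\le2\bar qDV_m$, that is,
$(2mV_{2m})^2\le8\bar qD\,(mV_m)$. Since $V_1\le V_0\le2D$, it follows that
$mV_m\le8\bar qD$ whenever $m$ is a power of~2. Monotonicity of $V_j$ gives the
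first claim. The second follows from
$\sum_jV_j^2\le V_0^2+\int_0^\infty\min\{V_0,16\bar qD/u\}^2du$.
\end{proof}

We next replace $\bar T$ by a sample average. An additive error bound for one
application would be useless, since the map is applied exponentially often. We
therefore bound the error relative to the residuals.

Let $\Omega^*$ be the block of two steps that first averages all proposals and
then projects them on the sets $X_i(\vmax)$. Note that
$\varphi_{\Omega^*}=\sigma$. Fix $\eta\in(0,1)$ and draw
$R=\lceil d/\eta^4\rceil$ independent copies of $\Omega$. Let $\hat\nu$ give mass
$(1-\eta)/R$ to each copy and mass $\eta$ to $\Omega^*$, and let
$\hat T=\int T_\omega\,d\hat\nu(\omega)$.

\begin{lemma}\label{lem:sample}
For every fixed profile $x$ with $\dist(x,Z)\le D$ and every $j\ge0$,
\[\E\|\bar T^jx-\hat T^jx\|^2\le c\,\ell\sqrt{K\eta}\,D^2+c\,\ell^{3/2}D\sigma(x).\]
\end{lemma}

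\begin{proof}
Let $y_j=\bar T^jx$ and $z_j=\hat T^jx$. Lemma~\ref{lem:block}(a) and~(b),
together with~\eqref{eq:embed}, give
\begin{equation}\label{eq:sums}
\sum_j\sigma(y_j)^2\le q^2KD^2,\qquad \sum_j\sigma(z_j)^2\le4D^2/\eta.
\end{equation}
Here we used the first period of $\Omega$ for the first bound, and $\Omega^*$ for
the second.

Every block $\omega$ that occurs satisfies $\varphi_\omega^2\le\bar q\sigma^2$.
Fix $j$ and put
\[h_\omega=\la F_\omega y_j,y_j-z_j\ra,\qquad
h_\omega'=\la F_\omega z_j,z_j-y_j\ra,\qquad M_j=2\bar q\,\sigma(y_j)\sigma(z_j).\]
By Lemma~\ref{lem:block}(d), both $h_\omega$ and $h_\omega'$ are at least $-M_j$.
Their sum is nonnegative, because $T_\omega$ is nonexpansive. Thus
$\chi_\omega=\min\{h_\omega,M_j\}$ satisfies $|\chi_\omega|\le M_j$,
$h_\omega\ge\chi_\omega$ and $h_\omega'\ge-\chi_\omega$.

Let $\xi_j$ be the supremum, over half-spaces, of the absolute difference between
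the true and the empirical probability that $F_\Omega y_j$ lies in the
half-space. For $|u|<M_j$, the event $\chi_\omega>u$ is of this form. Integrating
over $u$, we obtain
\[I_j:=\int h_\omega\,d\bar\nu+\int h_\omega'\,d\hat\nu
\ \ge\ \int\chi_\omega\,d(\bar\nu-\hat\nu)\ \ge\ -2M_j(\xi_j+\eta).\]
The point $y_j$ does not depend on the samples, and half-spaces have
Vapnik--Chervonenkis dimension $d+1$. So $\E\xi_j\le c\sqrt{d/R}$
by~\cite[Theorem~8.3.23]{V}, and hence $\E\xi_j^2\le c\eta^2$. By the
Cauchy--Schwarz inequality and~\eqref{eq:sums},
\[\E\sum_jM_j(\xi_j+\eta)\le c\bar q\,(\eta^2KD^2)^{1/2}(D^2/\eta)^{1/2}
=c\bar q\sqrt{K\eta}\,D^2.\]
Finally,
\[\|y_{j+1}-z_{j+1}\|^2\le\|y_j-z_j\|^2-2I_j+2\|y_j-y_{j+1}\|^2+2\|z_j-z_{j+1}\|^2.\]
We sum over $j$. The last two terms are handled by Lemma~\ref{lem:steps}, where
$V_0\le\sqrt{\bar q}\,\sigma(x)$ for both orbits.
\end{proof}

\subsection{Polynomial-Time Prediction}

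\begin{theorem}\label{thm:alg}
Fix $Q$, and let Assumptions~\ref{as:game}--\ref{as:input} hold. For every
$\epsilon\in(0,1)$, there is $k\le c(nK/\epsilon)^c$ with the following property.
A randomized algorithm that sees the first $k$ periods of the protocol outputs an
allocation $\hat x$ with
\[\E\|\hat x-\tilde x\|^2\le\epsilon^2D^2,\]
in time polynomial in the input length, $K$ and $1/\epsilon$. In particular, by
drawing these $k$ periods itself, the algorithm samples from a law within
quadratic Wasserstein distance $\epsilon D$ of the law of $\tilde x$.
\end{theorem}

\begin{proof}
It suffices to approximate the profile $x_\infty$ and to output the average of
the $n$ resulting proposals. We make five approximations, each with root mean
square error at most $\epsilon D/5$.

\emph{A finite horizon.} The constraints of the core have coefficients in
$\{0,\pm1\}$. So a point that violates each of them by at most $u$ is within
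$n\cdot n!\,u$ of the core in the maximum norm~\cite[Theorem~10.5]{S}. Applied to
$\bar x$, this gives $\dist(x,Z)\le n^{O(n)}\sigma(x)$. By Lemma~\ref{lem:block}
and~\eqref{eq:embed}, each period multiplies $\E\,\dist^2(x_s,Z)$ by at most
$1-n^{-O(n)}/(q^2K)$. Also, $\|x_s-x_\infty\|\le2\,\dist(x_s,Z)$. Hence $x_s$ is
close enough to $x_\infty$ for all $s\ge2^P$, with an integer
$P=O(n\log n+\log(K/\epsilon))$.

\emph{The mean map.} Choose $\ell$ so that the bound in Lemma~\ref{lem:mean} is
at most $\epsilon^2D^2/25$.

\emph{The sampled map.} Apply Lemma~\ref{lem:sample} conditionally on $x=x_k$.
Choose $\eta$, and then $k\ge\ell$, so that the expected bound is at most
$\epsilon^2D^2/25$. By Theorem~\ref{thm:last}, the numbers $\ell$, $1/\eta$ and
$k$ can all be taken at most $c(nK/\epsilon)^c$. It remains to approximate
$\hat T^jx_k$ for some $j\ge2^P$.

\emph{Long steps.} For an integer $h\ge1$, let $J_hy$ be the unique solution $z$
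of
\[(1+h)z=y+h\hat Tz.\]
The map $J_h$ is nonexpansive and fixes $Z$. With $V=\|y-\hat Ty\|$, we have
$\|J_hy-y\|\le hV$. The numbers $e(i,r)=\|\hat T^iy-J_h^ry\|$ therefore satisfy
$e(i,0)\le iV$, $e(0,r)\le rhV$, and
\[e(i,r)\le\frac{e(i,r-1)+h\,e(i-1,r)}{1+h}\qquad(i,r\ge1).\]
By induction and convexity of the square,
$e(i,r)^2\le V^2\big((i-rh)^2+rh(h+1)\big)$. In particular,
$\|\hat T^{rh}y-J_h^ry\|\le\sqrt{2r}\,hV$.

Starting from $x_k$, the algorithm applies $\hat T$ a total of $r$ times. It then
applies $J_h^r$ for $h=1,2,4,\ldots,2^{P-1}$. The stage with parameter $h$
replaces the iterations from time $rh$ to time $2rh$, and at time $rh$ the exact
orbit has $V\le16\bar qD/(rh)$ by Lemma~\ref{lem:steps}. Errors add under
nonexpansive maps, so the result is within $23P\bar qD/\sqrt r$ of
$\hat T^{r2^P}x_k$. We take $r=\lceil(115P\bar q/\epsilon)^2\rceil$.

\emph{Finite precision.} The set $X_i(v)$ is described by efficiency, the listed
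constraints containing $i$, and $x_i+\sum_{j\ne i}\min\{x_j,0\}\ge0$. Projection
onto it is a convex quadratic program of polynomial size, which is solvable
exactly in polynomial time~\cite{KTK}. The number $D^2$ is also the value of such
a program. So either $D=0$ and nothing moves, or $|\log D|$ is polynomially
bounded. Rounding after each step, we can evaluate $x_k$ and $\hat T$ to any
polynomial number of bits in polynomial time.

The point $z^*=J_hy$ is the zero of $g(z)=z-y+h(z-\hat Tz)$, and it lies in a
known ball whose radius has polynomially many bits. The map $g$ is 1-strongly
monotone and $\Lambda$-Lipschitz, where $\Lambda=1+2h$. If $\|g(z)\|\le\zeta$,
then $\|z-z^*\|\le\zeta$. Otherwise,
\[\la g(z),z-z^*\ra\ge\|z-z^*\|^2\ge\|g(z)\|\,\zeta/\Lambda^2,\]
so the half-space $\{z'\mid\la g(z),z'-z\ra\le0\}$ contains the ball of radius
$\zeta/\Lambda^2$ around $z^*$. When $g(z)$ is computed to polynomially many
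bits, the half-space still contains the ball of half that radius. The ellipsoid
method~\cite{GLS} with these cuts must therefore find $z^*$ to within $2\zeta$ in
time polynomial in the input length, $R\ell$, $\log h$ and $\log(1/\zeta)$. Since
all the maps are nonexpansive, the rounding errors add, and polynomially many
bits keep their sum below $\epsilon D/5$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For the robust game with i.i.d.\ periods of fixed length and symmetric positive
semidefinite weights, distributed bargaining has two time scales. Up to a
relative error $\epsilon$, chance selects each player's payoff within a number of
rounds that is polynomial in $K$ and $1/\epsilon$. Reaching the selected
allocation may take exponentially longer. That second phase is nearly
deterministic, and for games given by lists it can be skipped by a
polynomial-time computation.

We do not know whether the exponent $1/2$ in Theorem~\ref{thm:main} can be raised,
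or whether polynomial bounds hold for directed weights and for periods that grow
with $n$. The average game of~\cite{BN}, whose rounds are dependent, is not
covered by our arguments.

\end{document}
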